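# Optimal Generalization Rates for Sparse Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellet and Habrard used algorithmic robustness to obtain guarantees for metric learning with sparsity-inducing penalties. Their bounds depend in the same way on the penalty weight for the $\ell_1$, $\ell_{2,1}$ and trace norms, and for pairs and triplets. In this paper, we determine the worst-case generalization gap of these six convex programs, with the hinge loss, up to logarithmic factors. With $n$ examples in the Euclidean unit ball and penalty weight $c$, the gap is $(cn)^{-1/2}$ for all three norms when learning from pairs. With triplets, the three norms have three different rates. In particular, the $\ell_{2,1}$ program has gap $(cn)^{-1/2}+c^{-1}n^{-3/4}$. The lower bounds apply to every minimizer, so no method of analysis can go below them.

## 1 Introduction

A Mahalanobis distance is usually learned by minimizing a convex loss over pairs or triplets of labeled examples, plus a penalty $c\|\mathbf M\|$ on the matrix that defines the distance. In high dimension, the penalty is often chosen to make the matrix sparse or of low rank [1, 2, 3]. The statistical question is how much the solution can overfit, given the weight $c$ and the number $n$ of examples.

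Stability gave an early answer for Frobenius regularization [4]. Bellet and Habrard [5] reached sparse penalties and triplets by extending the robustness framework of Xu and Mannor [6], and they point out that the resulting bounds are loose. The Rademacher analysis of Cao et al. [7] gives the dimension-free rate $1/(c\sqrt n)$ for matrices of norm $O(1/c)$ and data in the Euclidean ball. Related bounds are known for triplets [8, 9, 10]. Lower bounds have been obtained in terms of the dimension [11] and for particular norm-constrained classes [8]. To our knowledge, the actual gap of the sparse penalized programs has not been determined.

In this paper, we show that it is given, up to logarithms, by the function $\varphi(c,n)$ of Table 1. When $c$ is small and $1/(c\sqrt n)$ is small, every entry improves polynomially on that rate. The main cases are the last two triplet entries. They show that passing from pairs to triplets, which costs a constant factor in [5], can change the exponents.

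| | $\ell_1$ norm | $\ell_{2,1}$ norm | trace norm |
|---|---|---|---|
| Pairs | $\dfrac1{\sqrt{cn}}$ | $\dfrac1{\sqrt{cn}}$ | $\dfrac1{\sqrt{cn}}$ |
| Triplets | $\dfrac1{\sqrt{cn}}$ | $\dfrac1{\sqrt{cn}}+\dfrac1{c\,n^{3/4}}$ | $\dfrac1{c^{3/4}\sqrt n}+\dfrac1{c^2n}$ |

*Table 1: The rate $\varphi(c,n)$ of each program.*

Section 2 fixes the setting. Section 3 states the lower bound and develops two constructions, and Section 4 completes its proof with explicit examples. Section 5 gives the matching upper bound. Related work and limitations are discussed in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

Let $X$ be the Euclidean unit ball of $\mathbb R^d$ and $Y$ a finite label set. The sample consists of $n$ IID examples $z=(x,y)$ from a distribution $\mu$ on $X\times Y$. For a positive semi-definite (PSD) matrix $\mathbf M$, let $f_{\mathbf M}(x,x')=(x-x')^T\mathbf M(x-x')$. The pair loss is

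$$l(\mathbf M,z_1,z_2)=\begin{cases}f_{\mathbf M}(x_1,x_2)&\text{if }y_1=y_2,\\ [2-f_{\mathbf M}(x_1,x_2)]_+&\text{otherwise,}\end{cases}$$

which is the loss of [5, Section 5] with $g(t)=[1-t]_+$. A triplet is *admissible* if $y_1=y_2\ne y_3$. Its loss is then

$$l(\mathbf M,z_1,z_2,z_3)=[1-f_{\mathbf M}(x_1,x_3)+f_{\mathbf M}(x_1,x_2)]_+,$$

and other triplets have loss zero. We write $\mathcal L(\mathbf M)$ for the expected loss, and $l_{emp}(\mathbf M)$ for the average over the $n^2$ pairs or $n^3$ triplets of the sample.

Let $\mathbf M^j$ be the $j$-th column of $\mathbf M$. The penalty $\|\mathbf M\|$ is one of

$$\|\mathbf M\|_*=\operatorname{tr}\mathbf M\ \le\ \|\mathbf M\|_{2,1}=\sum_j\|\mathbf M^j\|_2\ \le\ \|\mathbf M\|_1=\sum_j\|\mathbf M^j\|_1. \tag{1}$$

For $0<c\le1$, set $F=\mathcal L+c\|\cdot\|$ and $\hat F=l_{emp}+c\|\cdot\|$. Let $\hat{\mathbf M}$ be any measurably chosen minimizer of $\hat F$ over the PSD cone. We study the gap

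$$\Delta=\mathcal L(\hat{\mathbf M})-l_{emp}(\hat{\mathbf M}).$$

The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

### 2.2 Bounds Based on the Norm of the Solution

Comparing $\hat{\mathbf M}$ with $\mathbf 0$ gives $\|\hat{\mathbf M}\|\le2/c$. This is the only property of the solution used in the examples of [5]. Optimizing the radius of their cover gives a bound of order $c^{-1}n^{-1/(d+2)}$.

A bound that is uniform over this norm ball cannot in general beat $1/(c\sqrt n)$. For instance, take $d=1$, a single label, and $x$ Bernoulli with mean $1/4$. If $\hat p$ is the sample mean, the empirical pair loss of $\mathbf M=1/c$ is $2\hat p(1-\hat p)/c$, which fluctuates at that scale.

## 3 Lower Bounds for Sparse Metric Learning

**Theorem 1.** *There are absolute constants $\kappa,c_0,n_0>0$ with the following property. For each program of Table 1, each $c\le c_0$ and each $n\ge n_0$, there is a finitely supported distribution with two labels, in dimension $d\le n$, such that every choice of minimizer satisfies*

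$$\mathbb E\Delta\ge\kappa\min\{1,\varphi(c,n)\}.$$

It suffices to treat each term of $\varphi$ separately. The idea is to give the distribution a weak signal that exactly pays for the trace of the matrix. The program can then use large matrices at almost no net cost, and it uses them to fit noise. We first give two lemmas.

**Lemma 1.** *Every PSD matrix $\mathbf M'$, possibly depending on the sample, satisfies $\Delta\ge\min F-\hat F(\mathbf M')$.*

**Proof.** We have $\Delta=F(\hat{\mathbf M})-\hat F(\hat{\mathbf M})$, and $\hat{\mathbf M}$ minimizes $\hat F$. $\square$

**Lemma 2.** *Place $m\ge N$ independent uniform signs independently and uniformly into $N$ boxes. If $W_j$ is the sum in box $j$, then $\mathbb E\sum_j|W_j|\ge\sqrt{mN}/2$.*

**Proof.** With $v=m/N\ge1$, we have $\mathbb EW_j^2=v$ and $\mathbb EW_j^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|W_j|\ge(\mathbb EW_j^2)^{3/2}/(\mathbb EW_j^4)^{1/2}\ge\sqrt v/2$. $\square$

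### 3.1 Overfitting with diagonal entries

**Proposition 1.** *In the setting of Theorem 1, each of the six programs admits a distribution with $\mathbb E\Delta\ge\kappa\min\{1,(cn)^{-1/2}\}$.*

**Proof.** Consider a distribution whose first class has mass $p$ and sits at the origin. Let the second class have mean $\bar x$ and second moment matrix $\mathbf Q$. If the positive parts are removed from the loss, its average is

$$L_0(p)-\omega(p)\langle\mathbf M,\mathbf Q\rangle-\tilde\omega(p)\,\bar x^T\mathbf M\bar x, \tag{2}$$

where the polynomial $L_0(p)$ is the average loss of $\mathbf 0$. For pairs, $\omega=2(1-p)(2p-1)$ and $\tilde\omega=2(1-p)^2$. For triplets, $\omega=p(1-p)(2p-1)$ and $\tilde\omega=2p(1-p)^2$.

Let $\omega_0=\omega(3/4)$, let $k$ be the largest even integer not exceeding $\min\{\omega_0/c,n/4\}$, and let $\beta^2=ck/\omega_0\le1$. Define $\mu$ by taking $p=3/4$ and the second class uniform on $\{\pm\beta e_a:a\le k\}$. Then (2) gives $\mathcal L(\mathbf M)\ge L_0(3/4)-c\operatorname{tr}\mathbf M$. By (1), $\min F\ge L_0(3/4)$.

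Group the axes into $k/2$ couples. Let $\mathbf M'$ be diagonal, with entry $\beta^{-2}$ on the more frequently sampled axis of each couple and $0$ on the other, ties being broken arbitrarily. Then $c\|\mathbf M'\|=\omega_0/2$. Since $f_{\mathbf M'}\le1$ between points of different classes, removing the positive parts does not change the loss of $\mathbf M'$.

Let $\hat p$ be the empirical mass of the first class. Let $W_j$ be the difference of the two counts in couple $j$, and let $V=\sum_j|W_j|/(n(1-\hat p))\in[0,1]$, with $V=0$ if $\hat p=1$. Applying (2) to the empirical distribution gives

$$\hat F(\mathbf M')\le L_0(\hat p)+\frac{\omega_0-\omega(\hat p)}2-\frac{\omega(\hat p)V}2.$$

By Taylor's formula, the first two terms have total expectation at most $L_0(3/4)+C/n$. By Chebyshev's inequality, $|\hat p-3/4|\le1/8$ except with probability $12/n$. On that event $\omega(\hat p)\ge1/20$, and the second class has at least $n/8\ge k/2$ examples. Applying Lemma 2 conditionally on the labels, and then Lemma 1, yields $\mathbb E\Delta\ge\kappa\sqrt{k/n}-C/n$. The last term is absorbed when $n_0$ is large. $\square$

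### 3.2 Overfitting with off-diagonal entries

The triplet loss depends only on differences of distances. A large constant diagonal therefore need not increase it, and this leaves room for many free off-diagonal entries. Put $T=2^{-11}/c$ and take $c_0\le2^{-11}$, so that $T\ge1$.

**Definition 1.** Let $r,k$ be integers with $1\le r\le\min\{k,T\}$, and let $0<\tau\le1/4$ and $0\le t\le T/r$. A *$(\tau,t)$-completion* assigns to each $\mathbf S\in\{\pm1\}^{r\times k}$ a PSD matrix $\mathbf P_{\mathbf S}$ of order $r+k$. Its upper right block is $\tau\mathbf S$, its first $r$ diagonal entries equal $T/r$, and its last $k$ diagonal entries equal $t$.

**Proposition 2.** *Let $n\ge n_0$ and $rk\le n/8$. Given a $(\tau,t)$-completion, there is a two-label distribution in dimension $1+r+k$ on which the triplet program satisfies*

$$\mathbb E\Delta\ge\kappa_0\tau\sqrt{\frac{rk}n}-c\max_{\mathbf S}\big(\|\mathbf P_{\mathbf S}\|-\operatorname{tr}\mathbf P_{\mathbf S}\big)-ckt, \tag{3}$$

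*where $\kappa_0\in(0,1]$ is absolute. The last term can be omitted if $k\le T$ and $t\le T/k$.*

**Proof.** Let $\eta_0=128c$ and $\eta_1=128cr$. Let $\eta_2=128ck$ if $k\le T$ and $t\le T/k$, and $\eta_2=0$ otherwise. All three numbers are at most $1/16$. On $\mathbb R\times\mathbb R^r\times\mathbb R^k$, with basis $e_0,(e_a),(e'_b)$, define

$$v=\tfrac12(e_0+\xi e_a+\xi'e'_b),\qquad \mathbf D=\operatorname{diag}\big(\sqrt{1+\eta_0},\ \sqrt{1+\eta_1}\,\mathbf I_r,\ \sqrt{1+\eta_2}\,\mathbf I_k\big),$$

where the indices $a,b$ and the signs $\xi,\xi'$ are independent and uniform. The distribution $\mu$ has three types of examples, all in the unit ball:

| Type | Instance | Label | Probability |
|---|---|---|---|
| O | $0$ | $+$ | $1/2$ |
| L | $-v$ | $+$ | $1/4$ |
| R | $\mathbf Dv$ | $-$ | $1/4$ |

*The true objective.* Keep only the triplets of type OLR, which have probability $1/32$, and remove the positive part. Since $\mathbb Evv^T=\frac14\operatorname{diag}(1,\mathbf I_r/r,\mathbf I_k/k)$, we get

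$$\mathcal L(\mathbf M)\ge\frac1{32}-\langle\mathbf G,\mathbf M\rangle,\qquad \mathbf G=\frac1{128}\operatorname{diag}\Big(\eta_0,\frac{\eta_1}r\mathbf I_r,\frac{\eta_2}k\mathbf I_k\Big)\preceq c\mathbf I.$$

Hence $\min F\ge1/32$ by (1).

*The comparison matrices.* Put $t_1=T/r\ge1$ and $\mathbf M_{\mathbf S}=\operatorname{diag}(28t_1,\mathbf P_{\mathbf S})$. The diagonal entries of $\mathbf P_{\mathbf S}$ are at most $t_1$. So the last $r+k$ coordinates $u$ of any instance satisfy $u^T\mathbf P_{\mathbf S}u\le\frac{17}{16}t_1$. It follows that $f_{\mathbf M_{\mathbf S}}$ is

- at most $5t_1$ between instances of the same type;
- between $7t_1$ and $9t_1$ from O to L or R;
- at least $28t_1$ from L to R.

The admissible types OOR, LOR, LLR, RRO and RRL therefore have zero loss. Only OLR remains.

For an example of type L or R, write $\zeta=\xi\xi'S_{ab}$. On an OLR triplet,

$$f_{\mathbf M_{\mathbf S}}(x_1,x_3)-f_{\mathbf M_{\mathbf S}}(x_1,x_2)=\theta+\frac\tau2(\beta\zeta_3-\zeta_2), \tag{4}$$

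where $\beta=\sqrt{(1+\eta_1)(1+\eta_2)}\in[1,17/16]$ and $\theta=32\langle\mathbf G,\mathbf M_{\mathbf S}\rangle$. The number $\theta$ does not depend on $\mathbf S$, and $\theta\le32c\cdot30T<1/2$. Thus (4) is less than $1$, and the hinge is linear on these triplets.

*The empirical objective.* Let $\hat p_O,\hat p_L,\hat p_R$ be the frequencies of the types. Let $W^L_{ab}$ and $W^R_{ab}$ be the sums of $\xi\xi'$ over the examples of the given type with indices $(a,b)$. Summing (4) gives

$$l_{emp}(\mathbf M_{\mathbf S})=\hat p_O\hat p_L\hat p_R(1-\theta)-\frac{\tau\hat p_O}{2n}\sum_{a,b}S_{ab}\big(\beta\hat p_LW^R_{ab}-\hat p_RW^L_{ab}\big).$$

Choose $S_{ab}=\operatorname{sign}W^R_{ab}$, with $\operatorname{sign}0=1$. Given the types, $W^L$ is centered and independent of $\mathbf S$, so its contribution has mean zero. Also, $\mathbb E\,\hat p_O\hat p_L\hat p_R=(n-1)(n-2)/(32n^2)\le1/32$.

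For $n\ge n_0$, all three frequencies exceed $1/8$ with probability at least $1/2$. On this event Lemma 2 applies to $W^R$, conditionally on the types. Therefore

$$\mathbb E\,l_{emp}(\mathbf M_{\mathbf S})\le\frac{1-\theta}{32}-\kappa_0\tau\sqrt{\frac{rk}n}.$$

Finally, $\theta/32$ equals $c\operatorname{tr}\mathbf M_{\mathbf S}$ if $\eta_2>0$, and $c\operatorname{tr}\mathbf M_{\mathbf S}-ckt$ otherwise. Lemma 1 with $\mathbf M'=\mathbf M_{\mathbf S}$ gives (3). $\square$

## 4 Examples of Overfitting with Triplets

We now apply Proposition 2 to obtain the three remaining terms of Table 1. Together with Proposition 1, the examples below prove Theorem 1.

**Example 1 ($\ell_{2,1}$ norm).** *There is a distribution with $\mathbb E\Delta\ge\kappa\min\{1,c^{-1}n^{-3/4}\}$.*

**Proof.** Let $\alpha=\sqrt{\kappa_0/8}$ and

$$r=k=\big\lfloor\alpha\min\{\sqrt n,\,Tn^{-1/4}\}\big\rfloor .$$

We may assume $\alpha\sqrt n\ge1$. If $k=0$, then $c^{-1}n^{-3/4}\le Cn^{-1/2}$ and Proposition 1 suffices. Otherwise, note that $k^2\le n/8$ and $k^3\le T^2$. Put $\tau=1/4$, $t=T/k\ge\sqrt k$, and

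$$\mathbf Z=\begin{pmatrix}\mathbf 0&\mathbf S\\ \mathbf S^T&\mathbf 0\end{pmatrix},\qquad|\mathbf Z|=(\mathbf Z^2)^{1/2}.$$

The matrix $|\mathbf Z|$ is block diagonal, and every column of $\mathbf Z$ or $|\mathbf Z|$ has norm $\sqrt k$. Thus $\tau(\mathbf Z+|\mathbf Z|)$ is PSD, has upper right block $\tau\mathbf S$, and has diagonal entries at most $t$. Raising these entries to $t$ gives a $(\tau,t)$-completion.

Each of its $2k$ columns has norm at most $\sqrt{t^2+k}\le t+k/(2t)$. Hence $\|\mathbf P_{\mathbf S}\|_{2,1}-\operatorname{tr}\mathbf P_{\mathbf S}\le k^3/T$. The last term of (3) can be omitted and $c\le1/T$, so

$$\mathbb E\Delta\ge\frac{\kappa_0k}{4\sqrt n}-\frac{k^3}{T^2}\ge\frac{\kappa_0k}{8\sqrt n}.\qquad\square$$

Once the diagonal is large, the $\ell_{2,1}$ norm charges the $k^2$ fitted signs only to second order. Balancing this charge against the gain $k/\sqrt n$ produces the exponent $3/4$.

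**Example 2 (trace norm).** *There is a distribution with $\mathbb E\Delta\ge\kappa\min\{1,c^{-3/4}n^{-1/2}\}$, and one with $\mathbb E\Delta\ge\kappa\min\{1,c^{-2}n^{-1}\}$.*

**Proof.** The middle term of (3) vanishes for this norm. With $t_1=T/r$, we use the PSD matrices

$$\mathbf P_{\mathbf S}=\begin{pmatrix}t_1\mathbf I_r&\tau\mathbf S\\ \tau\mathbf S^T&\tau^2\mathbf S^T\mathbf S/t_1\end{pmatrix},$$

whose last $k$ diagonal entries equal $t=\tau^2r^2/T$.

For the first claim, take $\tau=1/4$, $k=\lfloor\min\{T,n^{2/3}/4\}\rfloor$ and $r=\lfloor\sqrt k\rfloor$. Then $rk\le n/8$ and $t\le1\le T/k\le T/r$. The last term of (3) can be omitted, which leaves $\mathbb E\Delta\ge\kappa k^{3/4}/\sqrt n$.

For the second claim, take $r=1$ and $k=\lfloor n/8\rfloor\ge n/16$. Now (3) gives $\mathbb E\Delta\ge\kappa_0\tau/4-n\tau^2/T^2$. For $\tau=\min\{1/4,\kappa_0T^2/(8n)\}$, this is at least $\kappa_0\tau/8$. $\square$

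## 5 Tightness of the Lower Bounds

We show here that no distribution is substantially worse than those above.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Consider any program of Table 1, any $d$, $Y$ and $\mu$, any $n\ge3$ and any $\delta\in(0,1)$. Put*

$$\lambda=\ln^3n+\ln(1/\delta),\qquad\epsilon=C_0\,\varphi(c,n/\lambda).$$

*If $\epsilon\le1$, then with probability at least $1-\delta$ every minimizer satisfies $|\Delta|\le\epsilon$.*

We localize around a minimizer $\mathbf M_0$ of $F$, as is done for strongly convex objectives in [12]. Let

$$\mathcal K=\{\mathbf M\succeq0:F(\mathbf M)\le F(\mathbf M_0)+\epsilon\},\qquad\Lambda=3/c,\qquad\Gamma=2\Lambda\sqrt\epsilon.$$

Since $F(\mathbf 0)\le2$, each $\mathbf M\in\mathcal K$ has $\mathcal L(\mathbf M)\le3$, $\|\mathbf M\|\le\Lambda$, and all losses at most $5\Lambda$. For $C_0\ge2$, the assumption $\epsilon\le1$ implies $\Lambda\lambda\le n$.

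Fix any $m$ tuples, where $m=\lfloor n/2\rfloor$ for pairs and $m=\lfloor n/3\rfloor$ for triplets. Let $\mathcal T\subset\mathbb R_+^m$ be the set of their loss vectors as $\mathbf M$ ranges over $\mathcal K$. With independent uniform signs $\sigma_i$, define

$$\mathcal R(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}\frac1m\sum_i\sigma_it_i,\qquad b=1+\sup_{t\in\mathcal T}\frac1m\sum_it_i.$$

The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *Suppose that $\Psi\le1$ and $\mathcal R(\mathcal T)\le\sqrt b\,\Psi$ for every choice of tuples. Then, with probability at least $1-\delta$,*
$$\sup_{\mathcal K}|\mathcal L-l_{emp}|\le C\big(\Psi+\sqrt{\Lambda\lambda/n}\big).$$

**Lemma 4.** *For pairs, with any of the three norms, $\mathcal R(\mathcal T)\le C\sqrt{b\Lambda\ln n/n}$.*

For triplets we use covers in the maximum norm. The first part of the following lemma is a perceptron argument in the style of Zhang [13].

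**Lemma 5.** *Let $a_1,\dots,a_m$ lie in the Euclidean unit ball of $\mathbb R^N$. The set of vectors $(\langle w,a_i\rangle)_{i\le m}$ has a $\gamma$-cover in the maximum norm of size at most*

1. *$(2m+1)^{\rho^2/\gamma^2}$, if $w$ ranges over $\|w\|_2\le\rho$;*
2. *$((2m+1)(2N+1))^{\rho/\gamma}$, if $w$ ranges over $\|w\|_1\le\rho$.*

**Proof.** Start from $v=0$. While $|\langle w-v,a_i\rangle|>\gamma$ for some $i$, add $\pm\gamma a_i$ to $v$, with the sign of this inner product. Each step lowers $\|w-v\|_2^2$ by at least $\gamma^2$, so there are at most $\rho^2/\gamma^2$ steps. Counting the sequences of steps proves the first part.

For the second, round each coordinate of $w$ toward zero to a multiple of $\gamma$. The rounded vector is a sum of at most $\rho/\gamma$ vectors $\pm\gamma e_j$. The remainder has squared Euclidean norm at most $\gamma\rho$, and the first part applies to it. $\square$

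The loss of the $i$-th triplet, if admissible, is $[1-\langle\mathbf M,\mathbf A_i\rangle]_+$, where

$$\mathbf A_i=(x_1-x_3)(x_1-x_3)^T-(x_1-x_2)(x_1-x_2)^T,\qquad\|\mathbf A_i\|_{\mathcal F}\le\|\mathbf A_i\|_*\le8.$$

The next proposition is the step that separates the three norms.

**Proposition 3.** *For $\gamma\ge1/n$, the set $\{(\langle\mathbf M,\mathbf A_i\rangle)_{i\le m}:\mathbf M\in\mathcal K\}$ has a $C\gamma$-cover in the maximum norm of size at most $\exp(Ch(\gamma)\ln n)$, where*

$$h(\gamma)=\begin{cases}\Lambda/\gamma&\text{for the }\ell_1\text{ norm},\\ \Lambda/\gamma+(\Gamma/\gamma)^{4/3}&\text{for the }\ell_{2,1}\text{ norm},\\ \Lambda^{3/2}/\gamma+(\Gamma/\gamma)^2&\text{for the trace norm}.\end{cases}$$

**Proof.** For the first two norms, we begin by removing the dependence on $d$. Let $I$ be the set of $j$ such that $\|\mathbf A_i^j\|_2>n^{-2}$ for some $i$. Then $|I|\le64n^5$. Erasing the rows and columns of $\mathbf A_i$ outside $I$ changes $\langle\mathbf M,\mathbf A_i\rangle$ by at most $2\|\mathbf M\|_{2,1}/n^2\le2\gamma$. So we may assume that each $\mathbf A_i$ is supported on $I\times I$.

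*The $\ell_1$ norm.* Apply Lemma 5(2) to the $\mathbf A_i/8$, with $N=|I|^2$.

*The $\ell_{2,1}$ norm.* By the subdifferential sum rule at $\mathbf M_0$, there is a matrix $\mathbf U$ with all $\|\mathbf U^j\|_2\le1$ and $\langle\mathbf U,\mathbf M_0\rangle=\|\mathbf M_0\|_{2,1}$, such that

$$\mathcal L(\mathbf M)\ge\mathcal L(\mathbf M_0)-c\langle\mathbf U,\mathbf M-\mathbf M_0\rangle\quad\text{for all }\mathbf M\succeq0.$$

For $\mathbf M\in\mathcal K$, put $\rho_j=\|\mathbf M^j\|_2$ and $\nu_j=\rho_j-\langle\mathbf U^j,\mathbf M^j\rangle\ge0$. The display gives $\sum_j\nu_j\le\epsilon/c$. The residuals $w^j=\mathbf M^j-\rho_j\mathbf U^j$ satisfy $\|w^j\|_2^2\le2\rho_j\nu_j$. By the Cauchy–Schwarz inequality,

$$\sum_j\|w^j\|_2\le\sqrt{2\Lambda\epsilon/c}\le\Gamma. \tag{5}$$

Let $k=\lfloor(\Gamma/\gamma)^{2/3}\rfloor$. Let $J$ consist of the $k$ indices of $I$ with the largest residuals, or of all of $I$ if $|I|<k$. There are at most $(|I|+1)^k$ possible sets $J$, so it is enough to build a cover for each.

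Form $\tilde{\mathbf A}_i$ from $\mathbf A_i$ by doubling the block with rows in $J$ and columns outside $J$, and erasing the transposed block. Then $\|\tilde{\mathbf A}_i\|_{\mathcal F}\le16$. Because $\mathbf M$ and $\mathbf A_i$ are symmetric,

$$\langle\mathbf M,\mathbf A_i\rangle=\langle\mathbf M,\tilde{\mathbf A}_i\rangle=\sum_{j\in I}\rho_j\langle\mathbf U^j,\tilde{\mathbf A}_i^j\rangle+\sum_{j\in J}\langle w^j,\tilde{\mathbf A}_i^j\rangle+\sum_{j\in I\setminus J}\langle w^j,\tilde{\mathbf A}_i^j\rangle.$$

We cover the three sums separately.

- The first pairs $(\rho_j)$, of $\ell_1$ norm at most $\Lambda$, with fixed vectors of Euclidean norm at most $16$. Lemma 5(2) gives a cover of log-size $C(\Lambda/\gamma)\ln n$.
- In the second, $\tilde{\mathbf A}_i^j$ is supported on $J$. So only $k^2$ residual entries occur, and they lie in a Euclidean ball of radius $\Gamma$. That ball has a $\gamma$-net of size $(1+2\Gamma/\gamma)^{k^2}$.
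- In the third, (5) gives $\sum_{j\in I\setminus J}\|w^j\|_2^2\le\Gamma^2/(k+1)\le\gamma^2(\Gamma/\gamma)^{4/3}$, and Lemma 5(1) applies.

Since $k\le k^2\le(\Gamma/\gamma)^{4/3}$ and $\Gamma/\gamma\le2n^2$, the total size is as claimed.

*The trace norm.* On symmetric matrices, $\mathcal L$ is convex and $8$-Lipschitz for the operator norm. Optimality of $\mathbf M_0$ over the cone therefore gives a subgradient $-\mathbf G$ of $\mathcal L$ at $\mathbf M_0$ with

$$\|\mathbf G\|_*\le8,\qquad c\mathbf I-\mathbf G\succeq0,\qquad\langle c\mathbf I-\mathbf G,\mathbf M_0\rangle=0.$$

Consequently $\langle c\mathbf I-\mathbf G,\mathbf M\rangle\le\epsilon$ on $\mathcal K$. Let $\Pi$ project onto the eigenvectors of $\mathbf G$ with eigenvalue above $c/2$. Its rank is at most $16/c\le6\Lambda$. Moreover $c\mathbf I-\mathbf G\succeq\frac c2(\mathbf I-\Pi)$, so $\operatorname{tr}((\mathbf I-\Pi)\mathbf M)\le2\epsilon/c$. Using $\mathbf M^2\preceq\Lambda\mathbf M$, we obtain

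$$\|\mathbf M-\Pi\mathbf M\Pi\|_{\mathcal F}\le2\|\mathbf M(\mathbf I-\Pi)\|_{\mathcal F}\le2\sqrt{2\Lambda\epsilon/c}\le\Gamma.$$

Split $\Pi\mathbf M\Pi$ at the eigenvalue $\gamma\sqrt\Lambda$. The upper part is $\mathbf V\mathbf V^T$, where $\mathbf V$ has $\lfloor\sqrt\Lambda/\gamma\rfloor$ columns in the range of $\Pi$ and $\|\mathbf V\|_{\mathcal F}\le\sqrt\Lambda$. These matrices $\mathbf V$ have a $(\gamma/\sqrt\Lambda)$-net of size at most $(1+2\Lambda/\gamma)^{6\Lambda^{3/2}/\gamma}$. It determines $\mathbf V\mathbf V^T$ to within $2\gamma$ in Frobenius norm. The rest of $\mathbf M$ has squared Frobenius norm at most $\gamma\Lambda^{3/2}+\Gamma^2=\gamma^2h(\gamma)$, and Lemma 5(1) covers it. $\square$

**Proof of Theorem 2.** For triplets, we chain over the scales $\gamma_j=2^j/n$, $j\ge0$, stopping at the first one above $\Lambda$. There are at most $C\ln n$ scales, and a single ball suffices at the last.

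At each scale, pick one loss vector from each nonempty ball of Proposition 3. A vector $t\in\mathcal T$ and its representative $t^{(j)}$ differ by at most $C\gamma_j$ in every coordinate. Both are nonnegative with mean at most $b$, so

$$\frac1m\|t-t^{(j)}\|_2^2\le Cb\min\{\gamma_j^2,\gamma_j\}.$$

A finite set $\mathcal V$ satisfies $\mathcal R(\mathcal V)\le\max_{v\in\mathcal V}\|v\|_2\sqrt{2\ln|\mathcal V|}/m$ [14]. Applying this to the increments $t^{(j)}-t^{(j+1)}$ gives

$$\mathcal R(\mathcal T)\le\frac Cn+C\sqrt{\frac{b\ln n}n}\sum_j\sqrt{\min\{\gamma_j^2,\gamma_j\}\,h(\gamma_j)}\le C\sqrt{\frac{b\,h(1)\lambda}n}. \tag{6}$$

The second inequality uses $\min\{\gamma^2,\gamma\}\le\gamma^s$ for $1\le s\le2$. For pairs, Lemma 4 gives the final bound of (6) with $h(1)=\Lambda$.

Write $\phi=\varphi(c,n/\lambda)=\epsilon/C_0$. The first term of $h(1)$ contributes at most $C\phi$ to $\sqrt{h(1)\lambda/n}$. The second term, when present, contributes

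$$\Gamma^{2/3}\sqrt{\lambda/n}\le C\epsilon^{1/3}\phi^{2/3}\qquad\text{or}\qquad\Gamma\sqrt{\lambda/n}\le C\epsilon^{1/2}\phi^{1/2},$$

for the $\ell_{2,1}$ and trace norms respectively. In all cases $\sqrt{h(1)\lambda/n}\le C\epsilon/\sqrt{C_0}$. For $C_0$ large enough, Lemma 3 shows that with probability at least $1-\delta$,

$$\sup_{\mathcal K}|F-\hat F|<\epsilon/2. \tag{7}$$

Suppose that $\hat{\mathbf M}\notin\mathcal K$. The segment from $\mathbf M_0$ to $\hat{\mathbf M}$ then contains a matrix $\mathbf M$ with $F(\mathbf M)=F(\mathbf M_0)+\epsilon$. Convexity gives $\hat F(\mathbf M)\le\hat F(\mathbf M_0)$, which contradicts (7). So $\hat{\mathbf M}\in\mathcal K$, and (7) bounds $|\Delta|$. $\square$

Since $|\Delta|\le5\Lambda$ always, the choice $\delta=1/n$ also bounds $\mathbb E|\Delta|$ by $C\epsilon$. The two theorems thus determine how fast the penalty may vanish.

**Corollary 1.** *Let $c=n^{-a}$ with $a>0$. The supremum of $\mathbb E|\Delta|$ over dimensions and distributions tends to zero if and only if $a<a^*$. Here $a^*=3/4$ for triplets with the $\ell_{2,1}$ norm, $a^*=1/2$ for triplets with the trace norm, and $a^*=1$ for the other four programs.*

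## 6 Discussion

The pair programs are the hinge-loss cases of Examples 2 and 3 of [5], and the $\ell_{2,1}$ triplet program appears in their Example 6. That example divides by the number of admissible triplets. This replaces $c$ by $c\hat\pi$, where $\hat\pi$ is the admissible fraction, and Theorem 1 remains valid for the resulting minimizer (taken to be $\mathbf 0$ if $\hat\pi=0$). Indeed, a triplet is admissible with probability $\pi=3/16$ in both constructions, which we may run with $c\pi$ in place of $c$. The minimizer and the comparison matrices have norm at most $C/c$. So Lemma 1 loses at most $C\,\mathbb E|\hat\pi-\pi|\le Cn^{-1/2}$ in expectation, which is absorbed for small $c_0$ and large $n_0$.

The closest lower bound is that of Jain, Mason and Nowak [8]. They study independent triplet queries on a fixed set of items. For a suitable choice of parameters, they show that the $\ell_{2,1}$ ball is essentially as hard to learn as the trace norm ball. Our results concern the penalized programs as $c$ and $n$ vary, and in that setting the two norms have different exponents. Cao et al. [7] use a squared penalty and a learned threshold. They obtain gains for sparse norms when the coordinates of the data are small, whereas the gains of Table 1 hold for every distribution on the Euclidean ball.

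Several ideas have precedents. Square-root dependence on the trace norm is known for matrix completion with bounded losses [15, 16], where it also comes from separating a low-dimensional part from a small remainder. Dimension-free sampling for regularized linear classification is studied in [17]. The $\ell_1$ upper bounds concern a linear problem of that kind and are included mainly for comparison. The exponent $4/3$ in Proposition 3 is that of Littlewood's mixed-norm inequality [18], which gives $\sum_{i,j}|M_{ij}|^{4/3}\le\|\mathbf M\|_{2,1}^{4/3}$ for symmetric matrices.

The results have limits. They are proved for the hinge loss and Euclidean-bounded data, and the hard distributions have dimension growing with $n$ or $1/c$. The two theorems differ by logarithmic factors, and Theorem 2 is silent when its bound exceeds $1$. Theorem 1 concerns these six programs and is not a minimax bound over all learning rules.

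## 7 Conclusion

We determined, up to logarithms, how far the guarantees of [5] for sparse metric learning can be improved. The three penalties share one rate on pairs. On triplets their critical weights are $n^{-1}$, $n^{-3/4}$ and $n^{-1/2}$. Finding the exact logarithmic factors and the rates in fixed dimension remains open.

## A Proof of Lemma 3

Let $Z$ be the supremum over $\mathcal K$ of the absolute difference between $\mathcal L$ and the mean loss on $m$ independent tuples. Then $b\le4+Z$. Let $t^0$ be the loss vector of $\mathbf M_0$, so that $\|t^0\|_2^2\le5\Lambda bm$. Symmetrization, centering at $t^0$ and Jensen's inequality give

$$\mathbb EZ\le2\,\mathbb E\big[2\mathcal R(\mathcal T)+\|t^0\|_2/m\big]\le C\sqrt{4+\mathbb EZ}\,\big(\Psi+\sqrt{\Lambda/n}\big).$$

The last factor is at most $2$, so $\mathbb EZ\le C(\Psi+\sqrt{\Lambda/n})$.

We use Talagrand's inequality [14, Chapter 12], integrated to moment form. For a class of functions with values in $[0,B]$ and variances at most $v$, and for $q\ge1$,

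$$\|Z\|_{L^q}\le C\big(\mathbb EZ+\sqrt{qv/m}+qB/m\big).$$

Here $B=5\Lambda$ and $v\le B\sup_{\mathcal K}\mathcal L\le15\Lambda$.

The mean loss over tuples with distinct indices is an average, over permutations of the sample, of means over $m$ disjoint tuples [19]. Its maximal deviation from $\mathcal L$ therefore has $L^q$ norm at most $\|Z\|_{L^q}$. It differs from $l_{emp}$ by at most $3B/n$. Take $q=\lambda$ and recall that $\Lambda\lambda\le n$. By Markov's inequality, a variable exceeds $e$ times its $L^\lambda$ norm with probability at most $e^{-\lambda}\le\delta$. $\square$

## B Proof of Lemma 4

Let $v_i$ be the difference of the two instances of pair $i$, so that $\|v_i\|_2\le2$. The only property of the penalty we use is $\operatorname{tr}\mathbf M\le\Lambda$. We bound the contributions of the two kinds of pairs separately.

*Pairs with equal labels.* Summing over these pairs, put

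$$\Sigma=\frac1m\sum_iv_iv_i^T+\frac b\Lambda\mathbf I,\qquad u_i=\Sigma^{-1/2}v_i.$$

On $\mathcal K$ we have $\langle\mathbf M,\Sigma\rangle\le2b$. Since $\mathbf M$ is PSD,

$$\frac1m\sum_i\sigma_iv_i^T\mathbf Mv_i\le\frac{2b}m\Big\|\sum_i\sigma_iu_iu_i^T\Big\|_{op}.$$

Symmetric matrices $\mathbf H_i$ of order $N$ satisfy $\mathbb E\|\sum_i\sigma_i\mathbf H_i\|_{op}\le(2\ln(2N)\|\sum_i\mathbf H_i^2\|_{op})^{1/2}$ [20]. We apply this on the span of the $u_i$, where $N\le m$. As $\|u_i\|_2^2\le4\Lambda/b$ and $\sum_iu_iu_i^T\preceq m\mathbf I$, these pairs contribute at most $C\sqrt{b\Lambda\ln n/n}$.

*Pairs with different labels.* The loss $[2-f]_+$ is a $2e$-Lipschitz function of $e^{-f/2}$. By the contraction inequality [14], it suffices to treat the latter. We use the identity behind random Fourier features [21]:

$$e^{-v^T\mathbf Mv/2}=\mathbb E\cos\langle w,v\rangle,\qquad w\sim\mathcal N(0,\mathbf M).$$

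For $j\ge0$, let

$$\Phi_j=\sup_{\|w\|_2\le2^j\sqrt\Lambda}\frac1m\sum_i\sigma_i\big(\cos\langle w,v_i\rangle-1\big)\ge0.$$

Contraction and the Cauchy–Schwarz inequality give $\mathbb E\Phi_j\le2^{j+1}\sqrt{\Lambda/m}$. Since $\mathbb E\|w\|_2^2\le\Lambda$, the probability that $j$ is the least index with $\|w\|_2\le2^j\sqrt\Lambda$ is at most $4^{1-j}$. Hence, for all $\mathbf M\in\mathcal K$ at once,

$$\frac1m\sum_i\sigma_i\big(e^{-v_i^T\mathbf Mv_i/2}-1\big)\le\sum_{j\ge0}4^{1-j}\Phi_j.$$

The right side has expectation at most $16\sqrt{\Lambda/m}$. $\square$
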